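# OPTIMAL RATES FOR SIGMA-DELTA QUANTIZATION ALONG FRAME PATHS WITH DRIFTING QUANTIZERS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine how fast the quantization error can decay when a vector in $\mathbb R^d$ is expanded in the tight frame given by $N$ regular samples of one fixed path, and is reconstructed with the same frame. The error is taken in the worst case over quantizers of accuracy $\epsilon$ on $[-L,L]$, where $L>\epsilon$, the levels may drift, and overload is not allowed. For nondecreasing $\psi$, some path gives error $O(e^{-\psi(N)})$ for all multiples $N$ of a fixed integer if and only if $\int_1^\infty\psi(t)t^{-2}\,dt<\infty$. The upper bound uses a smoothly tapered harmonic frame path and a sigma-delta algorithm with at most $d+1$ time-varying feedback terms. It covers one-bit quantizers. The lower bound holds for every frame path and every feedback rule, linear or not. If the feedback must be a time-invariant filter of $\ell^1$-norm at most $L/\epsilon$, and $\psi(t)/\sqrt t$ is nonincreasing, then the criterion is $\int_1^\infty\psi(t)^2t^{-2}\,dt<\infty$.

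*Key words and phrases.* Frame paths, sigma-delta quantization, logarithmic integral.

## 1. INTRODUCTION

A redundant frame expansion can tolerate very coarse rounding, because the error made in one coefficient can be compensated in later ones. Sigma-delta algorithms do this recursively [BPY06]. A convenient way to vary the redundancy is to sample a single path $f:[a,b]\to\mathbb R^d$ at $N$ equally spaced points, with $f$ chosen so that the samples form $NC$-tight frames [BP07]. We ask which error rates such a path can deliver as $N$ grows.

Bodmann, Paulsen and Abdulbaki [BPA07, Corollary 4.12] proved that if $f$ ends in the zero vector to order $K$, then the standard $K$th-order algorithm has error at most
$$\frac{\epsilon(b-a)^{K-1}}{CN^K}\max_{\|v\|=1}\int_a^b|\langle f^{(K)}(t),v\rangle|\,dt .$$
Their bound holds for every quantizer of accuracy $\epsilon$ on $[-L,L]$, even one whose levels drift. It requires $L/\epsilon>2^K-1$, so a given quantizer yields a fixed power of $N$.

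Later work obtained polynomial rates from non-canonical dual frames [LPY10, BLPY10]. Krahmer, Saab and Ward [KSW12] reached the root-exponential rate $e^{-c\sqrt{N/d}}$ with frames designed separately for each $N$. To our knowledge, this is the best published rate for sigma-delta quantization with canonical reconstruction. Chou and Güntürk [CG16, CG17] obtained exponential rates with nearly optimal exponents by beta encoding. They reconstruct with non-canonical duals whose geometrically decaying weights are adapted to $N$. These results leave open what one fixed path can achieve.

Our main result answers this question in the quantizer model of [BPA07], including drift. Suppose that $\psi\ge0$ is nondecreasing and
$$\int_1^\infty\frac{\psi(t)}{t^2}\,dt<\infty. \tag{1.1}$$
Given $1<\mu<L/\epsilon$, we taper the harmonic frame path so that, for $\|x\|\le L-\mu\epsilon$, a weighted sigma-delta algorithm with canonical reconstruction satisfies
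$$\|x-\hat x\|\le\epsilon\sqrt d\;e^{-\psi(N/d)} .$$
This holds for all multiples $N$ of a fixed integer once $N/d$ exceeds a threshold. Neither the taper nor the threshold depends on $d$ (Theorem 3.7). Conversely, if (1.1) fails, then no frame path and no feedback rule achieve this rate for all drifting quantizers (Theorem 4.4). Thus $\exp(-N/(\log N)^{1+\alpha})$ is attainable for every $\alpha>0$, and $\exp(-cN/\log N)$ is attainable for no $c>0$.

We prove three complements.

- Every periodic real-analytic frame path can be tapered to give the same rates, with constants depending on the path (Theorem 3.9).
- If the taper may depend on $N$, the error is exponentially small in $N/d$, for tight frames in which all but an arbitrarily small fraction of the vectors have norm one (Corollary 3.8). Unlike in [CG16], the constant in this exponent is not close to optimal.
- For time-invariant filters of $\ell^1$-norm at most $L/\epsilon$, condition (1.1) must hold with $\psi^2$ in place of $\psi$. This is also sufficient when $\psi(t)/\sqrt t$ is nonincreasing (Theorem 4.4). The change of algorithm is therefore essential.

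The lower bounds use drift, and make no claim about ideal quantizers with exactly known levels. As in [BPA07], the arithmetic in the feedback loop is assumed exact.

Several ingredients are borrowed. The filters with quadratically spaced delays are due to Güntürk [Gün03]; see also [DGK11]. Compensating errors along later frame vectors was studied in [BO06], and the stability argument is the usual one, as in [CG16, Proposition 2.1]. Amplifying the stored error while the reconstruction weights shrink is the principle of the beta encoder [DDGV06]. Linear-exponential converters [WSU19] use it after an ordinary sigma-delta phase. The sine-cosine form of the taper is the window construction of [DGM86]. Condition (1.1) is familiar from Ingham's theorem [Ing34], which we do not use.

Section 2 introduces the weighted algorithm and estimates its feedback coefficients. Section 3 constructs the tapered paths and bounds the error for the frames obtained by sampling them. Section 4 proves the lower bounds and the characterization of the attainable rates.

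## 2. WEIGHTED SIGMA-DELTA ENCODING

Throughout, we fix $0<\epsilon<L$ and a number $\mu$, and we write
$$\Lambda=L/\epsilon,\qquad 1<\mu<\Lambda,\qquad \sigma=\lceil 6/\log\mu\rceil .$$

**Definition 2.1.** *A **quantizer with accuracy $\epsilon$ on $[-L,L]$** answers each input $z\in[-L,L]$ with a value $Q(z)\in[-L,L]$ such that $|z-Q(z)|\le\epsilon$. The answer may change from one call to the next. An input outside $[-L,L]$ is an **overload**.*

*Remark* 2.2. This includes the quantizers of [BPA07, Definition 2.1] and the drift permitted in [BPA07, Remark 2.2]. The one-bit quantizer that rounds to the nearer of $\pm1$ has $\epsilon=1$ and $L=2$. For it we may take any $\mu\in(1,2)$.

### 2.1. Encoding of sequences.

**Definition 2.3.** *Let $\omega_j>0$ and $h_{j,k}\in\mathbb R$ for $j,k\in\mathbb N$, with $h_{j,k}=0$ when $k$ exceeds some length $\ell$. The **weighted sigma-delta algorithm** encodes a sequence $\{x_j\}$ by*
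$$z_j=x_j+\sum_{k=1}^{j-1}h_{j-k,k}\,\frac{\omega_{j-k}}{\omega_j}\,u_{j-k},\qquad q_j=Q(z_j),\qquad u_j=z_j-q_j .$$
*It is called **time-invariant** if $\omega_j=1$ and $h_{j,k}=h_k$ for all $j$, and $\sum_k|h_k|\le\Lambda$.*

The standard $K$th-order algorithm is the time-invariant case $1-\sum_kh_kz^k=(1-z)^K$.

**Proposition 2.4.** *Suppose that for some $\gamma\ge0$,*
$$\omega_j\le e^{\gamma}\omega_{j+1}\ \text{ for all } j,\qquad \sum_k e^{\gamma k}\sup_j|h_{j,k}|\le\mu . \tag{2.1}$$
*If $|x_j|\le L-\mu\epsilon$ for all $j$, then there is no overload and $|u_j|\le\epsilon$ for all $j$.*

*Proof.* We have $\omega_{j-k}/\omega_j\le e^{\gamma k}$. If $|u_1|,\dots,|u_{j-1}|\le\epsilon$, then $|z_j|\le|x_j|+\mu\epsilon\le L$, and so $|u_j|\le\epsilon$. $\square$

### 2.2. Encoding of vectors.

A family $F=\{f_1,\dots,f_N\}\subset\mathbb R^d$ is an *$A$-tight frame*, where $A>0$, if $\sum_j\langle x,f_j\rangle f_j=Ax$ for all $x$. We set $f_j=0$ for $j>N$. For the sake of the lower bounds, we allow arbitrary feedback rules.

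**Definition 2.5.** *An **encoder of radius $R>0$** for $F$ is a rule which, for $\|x\|\le R$ and $1\le j\le N$, determines an input $z_j\in[-L,L]$ from $x$ and the earlier outputs $q_1,\dots,q_{j-1}$. Here $q_j=Q(z_j)$. The reconstructed vector is*
$$\hat x=\frac1A\sum_{j=1}^Nq_jf_j .$$
*The **maximal error** $\mathcal E$ is the supremum of $\|x-\hat x\|$ over $\|x\|\le R$ and over all outputs allowed by Definition 2.1.*

A *weighted* or *time-invariant* encoder is one that applies the corresponding algorithm to $x_j=\langle x,f_j\rangle$.

**Proposition 2.6.** *Assume (2.1), and let $|\langle x,f_j\rangle|\le L-\mu\epsilon$ for all $j$.*

(a) *In the time-invariant case,*
$$A(x-\hat x)=\sum_{j=1}^Nu_j\Big(f_j-\sum_kh_kf_{j+k}\Big).$$

(b) *Suppose that $f_j=w_jg_j$ and $\omega_j=w_j+\eta$ for all $j\in\mathbb N$, where $g_j\in\mathbb R^d$, $w_j\ge0$ and $\eta>0$. Then there are numbers $|e_j|\le2\mu\epsilon$ such that*
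$$A(x-\hat x)=\sum_{j=1}^N\omega_ju_j\Big(g_j-\sum_kh_{j,k}\,g_{j+k}\Big)-\eta\sum_{j=1}^{N+\ell}e_jg_j . \tag{2.2}$$

*Proof.* Put $u_j=0$ for $j>N$, and for all $j\in\mathbb N$ define
$$e_j=u_j-\sum_{k=1}^{j-1}h_{j-k,k}\,\frac{\omega_{j-k}}{\omega_j}\,u_{j-k}.$$
Then $|e_j|\le(1+\mu)\epsilon\le 2\mu\epsilon$, and $e_j=0$ for $j>N+\ell$. For $j\le N$ we have $e_j=\langle x,f_j\rangle-q_j$. Hence $A(x-\hat x)=\sum_{j\ge1}e_jf_j$.

Collecting the terms that contain $u_j$ gives (a). For (b), write $f_j=\omega_jg_j-\eta g_j$ and collect the terms of $\sum_je_j\omega_jg_j$ in the same way. $\square$

No derivatives or differences of $w_j$ appear in (2.2). It therefore suffices to find coefficients that predict $g_j$ from later vectors and satisfy (2.1).

### 2.3. Estimates for the feedback coefficients.

For $r\in\mathbb N$ and $0\le l<r$, we take the delays and Lagrange coefficients of [Gün03],
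$$k_l=1+\sigma l^2,\qquad c_l=\prod_{0\le m<r,\ m\ne l}\frac{k_m}{k_m-k_l}.$$
Note that $k_l\le\sigma r^2$. We need an exponentially weighted version of Güntürk's bound for $\sum|c_l|$.

**Lemma 2.7.** (a) *If $0\le\gamma\le1/(4\sigma r)$, then*
$$\sum_{l=0}^{r-1}|c_l|\,e^{l^2/(4r)}e^{\gamma k_l}<\mu .$$

(b) *If $G$ is a $C^r$ function on $[t,\infty)$ with values in a Euclidean space, and $\Delta>0$, then*
$$\Big\|G(t)-\sum_lc_lG(t+k_l\Delta)\Big\|\le\mu\,(\sigma r\Delta)^r\sup\|G^{(r)}\| .$$

*Proof.* Let $P=\prod_{m=1}^{r-1}\big(1+\frac1{\sigma m^2}\big)\le e^{\pi^2/(6\sigma)}$. Then $c_0=P$ and
$$\prod_{m}k_m=P\sigma^{r-1}((r-1)!)^2 .$$
For $l\ge1$ we have $\prod_{m\ne l}|m^2-l^2|=\frac12(r-1-l)!\,(r-1+l)!$. It follows that
$$|c_l|=\frac{2P}{k_l}\prod_{m=1}^{l}\Big(1-\frac{l}{r-1+m}\Big)\le\frac{2P}{\sigma l^2}\,e^{-l^2/(2r)} .$$
Since $\gamma k_l\le\frac1{4\sigma}+\frac{l^2}{4r}$, the sum in (a) is at most
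$$Pe^{1/(4\sigma)}\Big(1+\frac{\pi^2}{3\sigma}\Big)\le e^{(\pi^2/2+1/4)/\sigma}<e^{6/\sigma}\le\mu .$$

For (b), apply the remainder formula for Lagrange interpolation to $\langle G,v\rangle$, where $\|v\|=1$. This gives the bound $\frac{\Delta^r}{r!}\prod_mk_m\cdot\sup\|G^{(r)}\|$, and $\prod_mk_m/r!\le\mu(\sigma r)^r$. $\square$

**Lemma 2.8.** *Let $d,n\in\mathbb N$ with $\lambda=n/d\ge9\sigma$, and let $\gamma=1/(8\sigma d)$. There are real numbers $h_1,\dots,h_n$, at most $d+1$ of them nonzero, such that $\sum_k|h_k|e^{\gamma k}\le\mu$ and*
$$\Big|1-\sum_kh_ke^{2\pi i\nu k/n}\Big|\le\mu\,e^{1-\lambda/(9\sigma)}\qquad\text{for all integers }|\nu|\le d/2. \tag{2.3}$$

*Proof.* Let $r_0=2\lfloor d/2\rfloor+1$. Then $r_0\le d+1\le2d$, so Lemma 2.7(a) applies to every $r\le r_0$. In both cases below, $h_k=0$ unless $k$ is one of the delays $k_l$.

*Case 1: $n\ge\pi\sigma r_0^2$.* Take $r=r_0$, so that $k_l\le n/\pi$, and set
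$$h_{k_l}=\prod_{m\ne l}\frac{\sin(\pi k_m/n)}{\sin(\pi(k_m-k_l)/n)} .$$
These are the values at $0$ of the fundamental polynomials for trigonometric interpolation of degree $\lfloor d/2\rfloor$ at the points $k_l/n$. Hence the left side of (2.3) is zero.

The function $S(y)=\sin(y)/y$ decreases on $[0,1]$ and satisfies $e^{-y^2/4}\le S(y)\le1$ there. We have
$$\frac{h_{k_l}}{c_l}=\prod_{m\ne l}\frac{S(\pi k_m/n)}{S(\pi|k_m-k_l|/n)} .$$
The factors with $m>l$ are at most $1$. Each of the $l$ factors with $m<l$ is at most
$$\exp\Big(\frac{\pi^2\sigma^2l^4}{4n^2}\Big)\le\exp\Big(\frac{l^4}{4r^4}\Big).$$
Therefore $|h_{k_l}|\le|c_l|e^{l^5/(4r^4)}\le|c_l|e^{l^2/(4r)}$, and Lemma 2.7(a) gives the weighted bound.

*Case 2: $n<\pi\sigma r_0^2$.* Take $r=\lfloor\lambda/(9\sigma)\rfloor$ and $h_{k_l}=c_l$. Then
$$1\le r\le\frac{\pi r_0^2}{9d}\le r_0,\qquad k_l\le\sigma r^2\le\frac\lambda9\cdot2d\le n .$$
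The weighted bound follows from Lemma 2.7(a). Apply Lemma 2.7(b) to $G(t)=e^{2\pi i\nu t}$ with $\Delta=1/n$. The left side of (2.3) is then at most
$$\mu\Big(\frac{\pi\sigma r}{\lambda}\Big)^r\le\mu\Big(\frac\pi9\Big)^r\le\mu e^{-r}\le\mu e^{1-\lambda/(9\sigma)} .\qquad\square$$

## 3. SMOOTHLY TAPERED FRAME PATHS

We use the notion of frame path from [BPA07].

**Definition 3.1.** *A continuous map $f:[a,b]\to\mathbb R^d$ is a **frame path** with constant $C>0$ if*
$$F_N=\{f(a+j(b-a)/N)\}_{j=1}^N$$
*is $NC$-tight for infinitely many $N$. We call these $N$ **admissible**. A **periodic frame path** is a $1$-periodic map on $\mathbb R$ whose restriction to $[0,1]$ is a frame path.*

### 3.1. Construction of tapered paths.

Fix $p\in\mathbb N$ and put $\delta=1/p$. In this section, $n$ is a multiple of $p$ and $N=(1+\delta)n$. Thus $N$ runs through the multiples of $p+1$.

**Definition 3.2.** *Let $\theta:\mathbb R\to[0,1]$ be Lipschitz and nonincreasing, with $\theta=1$ on $(-\infty,0]$ and $\theta=0$ on $[\delta,\infty)$. The associated **taper** is*
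$$w(t)=\begin{cases}\cos\big(\frac\pi2\theta(t)\big),&0\le t\le1,\\[2pt] \sin\big(\frac\pi2\theta(t-1)\big),&t\ge1.\end{cases}$$
*The taper is **smooth** if $\theta\in C^\infty(\mathbb R)$.*

A taper is nondecreasing on $[0,1]$, equals $1$ on $[\delta,1]$, and vanishes on $[1+\delta,\infty)$. A smooth taper is $C^\infty$, so it vanishes to every order at $1+\delta$.

**Proposition 3.3.** *Let $g$ be a periodic frame path with constant $C$, let $w$ be a taper, and let $f=wg$ on $[0,1+\delta]$. If $n$ is admissible for $g$, then the $N$ regular samples of $f$ form an $nC$-tight frame.*

*Proof.* The samples are $f(j/n)$ for $1\le j\le N$. Since $g$ is periodic and $w(t)^2+w(t+1)^2=1$ on $[0,1]$,
$$\sum_{j=1}^N\langle x,f(j/n)\rangle f(j/n)=\sum_{j=1}^n\langle x,g(j/n)\rangle g(j/n)=nCx .\qquad\square$$

Unlike the terminating projections of [BPA07], tapering costs no dimensions.

*Example* 3.4 (The Tapered Harmonic Frames). The harmonic path $g$ in $\mathbb R^d$ has the coordinates $\sqrt{2/d}\cos2\pi\nu t$ and $\sqrt{2/d}\sin2\pi\nu t$ for $1\le\nu\le d/2$. When $d$ is odd, it also has the constant coordinate $1/\sqrt d$. We have $\|g(t)\|=1$, and every $n>d$ is admissible with $C=1/d$. Hence $f=wg$ is a frame path with $\|f(t)\|\le1$, and $F_N$ is $n/d$-tight for $n>d$. At most $2N/(p+1)$ of its vectors have norm less than one.

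For the weights $\omega_j=w(j/n)+\eta$, the relevant property of a taper is
$$-w'(t)\le s\,(w(t)+\eta)\qquad\text{for almost all }t\ge0 . \tag{3.1}$$
It says that $e^{st}(w(t)+\eta)$ is nondecreasing, and so it implies the first condition in (2.1) with $\gamma=s/n$. One taper can satisfy (3.1) for all large $s$ with very small $\eta$.

**Lemma 3.5.** *Let $\varphi:[1,\infty)\to[0,\infty)$ be nondecreasing, with $\int_1^\infty\varphi(t)t^{-2}dt<\infty$. There are a smooth taper $w$ and a number $s_0$ such that (3.1) holds with $\eta=e^{-\varphi(s)}$ for every $s\ge s_0$.*

*Proof.* Put $a_k=\varphi(2^{k+1})+k^2$. Since
$$\varphi(2^{k+1})\,2^{-k-2}\le\int_{2^{k+1}}^{2^{k+2}}\frac{\varphi(t)}{t^2}\,dt,$$
the series $\sum a_k2^{-k}$ converges. Choose $k_0\ge2$ with $\sum_{k\ge k_0}2a_k2^{-k}\le\delta$. Divide $[0,\delta)$ into consecutive intervals $I_k=[t_k,t_{k+1})$, $k\ge k_0$, of lengths $|I_k|\ge2a_k2^{-k}$.

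Take $\chi\in C^\infty[0,1]$ with $0\le\chi'\le2$, equal to $0$ near $0$ and to $1$ near $1$. For $t\in I_k$ define
$$V(t)=\sum_{k_0\le l<k}a_l+a_k\,\chi\Big(\frac{t-t_k}{|I_k|}\Big),\qquad\theta(t)=e^{-V(t)} .$$
On $I_k$ we have $0\le V'\le2^k$. Since $a_k\ge1$, we also have $|V^{(m)}|\le C_m2^{km}$ for $m\ge1$. For $k>k_0$, the chain rule gives
$$|\theta^{(m)}|\le C_m'\,2^{km}e^{-(k-1)^2}\quad\text{on }I_k .$$
Thus $\theta$ and all its derivatives tend to zero as $t\uparrow\delta$, and $\theta$ defines a smooth taper.

Inequality (3.1) needs checking only at the points $1+t$ with $0\le t<\delta$. There
$$-w'(1+t)=\tfrac\pi2\theta(t)\cos\big(\tfrac\pi2\theta(t)\big)\,V'(t).$$
Let $2^k\le s<2^{k+1}$ with $k\ge k_0$, and let $t\in I_l$.

If $l\le k$, then $y\cos y\le\sin y$ on $[0,\pi/2]$ gives $-w'(1+t)\le2^lw(1+t)\le s\,w(1+t)$.

If $l>k$, then $V(t)\ge a_k+(l-k-1)$, and so
$$-w'(1+t)\le\tfrac\pi2\,2^le^{-(l-k-1)}e^{-a_k}\le\pi s\,e^{-a_k}\le s\,e^{-\varphi(s)} .$$
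We may therefore take $s_0=2^{k_0}$. $\square$

### 3.2. Estimates for the maximal error of tapered frames.

**Theorem 3.6.** *Let $F_N$ be a tapered harmonic frame in $\mathbb R^d$ with $\lambda=n/d\ge9\sigma$. Suppose the taper satisfies (3.1) with $s=\lambda/(8\sigma)$ and some $0<\eta\le1$. Then there is a weighted encoder of radius $L-\mu\epsilon$, with at most $d+1$ feedback terms per step, such that*
$$\mathcal E\le\mu\epsilon\sqrt d\,\big(6\eta+11e^{-\lambda/(9\sigma)}\big).$$

*Proof.* Take $g_j=g(j/n)$ and $\omega_j=w(j/n)+\eta$. Let $h_{j,k}=h_k$ be given by Lemma 2.8, so that $\ell=n$. Since $s/n=1/(8\sigma d)$, condition (2.1) holds. Proposition 2.4 excludes overload, and (2.2) applies with $A=n/d$.

Identify each cosine-sine pair of coordinates with a complex number. Then $g_j-\sum_kh_kg_{j+k}=Tg_j$, where the linear map $T$ multiplies the component of frequency $\nu$ by $1-\sum_kh_ke^{2\pi i\nu k/n}$. By (2.3),
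$$\|T\|\le\mu e^{1-\lambda/(9\sigma)} .$$

Any $n$ consecutive vectors $g_j$ form an $A$-tight frame. For scalars $\alpha_j$ and $m\in\mathbb N$, this gives
$$\Big\|\sum_{j=1}^{mn}\alpha_jg_j\Big\|\le m\sqrt{An}\,\max_j|\alpha_j|=mA\sqrt d\,\max_j|\alpha_j| .$$
In the first sum of (2.2) we have $N\le2n$ and $|\omega_ju_j|\le2\epsilon$. Its norm is thus at most $4\epsilon A\sqrt d\,\|T\|$. In the second we have $N+\ell\le3n$, so that term has norm at most $6\mu\epsilon\eta A\sqrt d$. Divide by $A$ and use $4e<11$. $\square$

Combining this with Lemma 3.5 gives the main upper bound.

**Theorem 3.7.** *Let $\psi:[1,\infty)\to[0,\infty)$ be nondecreasing and satisfy (1.1). There are a smooth taper and a number $\lambda_0$, both depending only on $\psi$, $\mu$ and $p$, with the following property. For every $d$ and every multiple $N$ of $p+1$ with $N/d\ge\lambda_0$, the tapered harmonic frame $F_N$ has a weighted encoder of radius $L-\mu\epsilon$, with at most $d+1$ feedback terms per step, such that*
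$$\mathcal E\le\epsilon\sqrt d\;e^{-\psi(N/d)} .$$

*Proof.* Apply Lemma 3.5 to $\varphi(s)=\psi(16\sigma s)+\log(12\mu)$. For $s=\lambda/(8\sigma)\ge s_0$, inequality (3.1) holds with $6\mu\eta=\frac12e^{-\psi(2\lambda)}$.

Monotonicity gives $\psi(t)/t\le\int_t^\infty\psi(y)y^{-2}dy$, so $\psi(t)=o(t)$. Hence $11\mu e^{-\lambda/(9\sigma)}\le\frac12e^{-\psi(2\lambda)}$ for large $\lambda$. Since $\lambda\le N/d\le2\lambda$, the claim follows from Theorem 3.6. $\square$

**Corollary 3.8.** *Let $\lambda=n/d\ge9\sigma p$. There is a Lipschitz taper, depending on $\lambda$, for which the tapered harmonic frame $F_N$ has a weighted encoder of radius $L-\mu\epsilon$ with*
$$\mathcal E\le30\,\mu\epsilon\sqrt d\;e^{-\lambda/(9\sigma p)} .$$

*Proof.* With $s=\lambda/(8\sigma)$, put $\theta(t)=(e^{-st}-e^{-s\delta})/(1-e^{-s\delta})$ on $[0,\delta]$. Then
$$-\theta'=s\Big(\theta+\frac1{e^{s\delta}-1}\Big).$$
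Using $y\cos y\le\sin y$ again, we obtain (3.1) for every $\eta\ge\frac\pi2(e^{s\delta}-1)^{-1}$. As $s\delta\ge9/8$, we may take $\eta=3e^{-s\delta}<1$ in Theorem 3.6. $\square$

If the constants may depend on the path, then no harmonic structure is needed.

**Theorem 3.9.** *Let $g$ be a periodic frame path of class $C^r$ with constant $C$, and put $M=\max\|g\|$. Suppose that $g(t),g'(t),\dots,g^{(r-1)}(t)$ span $\mathbb R^d$ for every $t$. Let $\psi$ be as in Theorem 3.7. There is a smooth taper $w$ such that, for all sufficiently large multiples $n$ of $p$ that are admissible for $g$, the frame $F_N$ sampled from $wg$ has a weighted encoder of radius $(L-\mu\epsilon)/M$ with*
$$\mathcal E\le\frac{6\mu\epsilon M}{C}\,e^{-\psi(N)} .$$
*Every periodic real-analytic frame path satisfies the hypothesis for some $r$.*

*Proof.* All estimates below are uniform in $t$. By Lemma 2.7(b),
$$\rho(t):=g(t)-\sum_lc_l\,g(t+k_l/n)=O(n^{-r}).$$
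For $0\le m<r$, let $D_m(t)$ be the divided difference of $g$ at the points $t+k_0/n,\dots,t+k_m/n$. Then $D_m(t)\to g^{(m)}(t)/m!$ as $n\to\infty$.

By the spanning hypothesis and compactness, the matrix with columns $D_0(t),\dots,D_{r-1}(t)$ has a uniformly bounded right inverse for large $n$. Thus $\rho(t)$ is a combination of the $D_m(t)$ with coefficients $O(n^{-r})$. Each $D_m(t)$ is in turn a combination of the vectors $g(t+k_l/n)$ with coefficients $O(n^{r-1})$. With $g_j=g(j/n)$, we obtain exact identities
$$g_j=\sum_lh_{j,k_l}\,g_{j+k_l},\qquad h_{j,k_l}=c_l+O(1/n).$$
Set all other $h_{j,k}$ equal to zero.

Put $\gamma=1/(4\sigma r)$. The inequality in Lemma 2.7(a) is strict, so the second condition in (2.1) holds for large $n$. Take $w$ from Lemma 3.5 with $\varphi(s)=\psi(8\sigma rs)$, and use $s=\gamma n$. The first condition in (2.1) then holds with $\eta=e^{-\psi(2n)}\le e^{-\psi(N)}$.

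The first sum in (2.2) vanishes. Since $N+\ell\le3n$ for large $n$, and $A=nC$, the second gives the stated bound.

Finally, let $g$ be real-analytic. A vector orthogonal to all derivatives of $g$ at one point is orthogonal to the whole path, and hence is zero. So finitely many derivatives span $\mathbb R^d$ at each point, and the same derivatives span nearby. Compactness gives a single $r$. $\square$

For comparison, we determine what tapering achieves with time-invariant feedback. The filter may depend on $N$.

**Theorem 3.10.** *Let $\psi:[1,\infty)\to[0,\infty)$ be nondecreasing, with $\psi(t)/\sqrt t$ nonincreasing and $\int_1^\infty\psi(t)^2t^{-2}dt<\infty$. There is a smooth taper such that, for fixed $d$ and all large multiples $N$ of $p+1$, the tapered harmonic frames have time-invariant encoders of radius $L-\mu\epsilon$ with $\mathcal E=O(e^{-\psi(N)})$.*

*Proof.* The two monotonicity assumptions make $\psi$ continuous. After adding $t^{1/4}$, we may also assume that $\psi\ge1$ is strictly increasing and unbounded.

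For integers $k>\psi(1)$, put $t_k=\psi^{-1}(k)$ and $\beta_k=24\sigma k^2/t_k$. The sequence $\beta_k$ is nonincreasing, and
$$\sum_k\frac{\beta_k}k=24\sigma\sum_kk\int_{t_k}^\infty\frac{dt}{t^2}\le24\sigma\int_1^\infty\frac{\psi(t)^2}{t^2}\,dt<\infty .$$
In particular, $\beta_k\to0$. Choose $b_1,b_2,\ldots>0$ with $\sum b_k\le\delta$ and with $b_k=\beta_k/k$ for all large $k$. For large $r$ we then have $kb_k\ge\beta_r$ for all $k\le r$.

We use the classical infinite convolution [Hör90, Section 1.3]. Let $\theta(t)$ be the probability that $\sum_kX_k>t$, where the $X_k$ are independent and uniformly distributed on $[0,b_k]$. Differentiating an average over an interval of length $b_k$ produces a difference quotient. Hence $\theta$ is smooth and, for large $r$,
$$\sup|\theta^{(k)}|\le\frac{2^k}{b_1\cdots b_k}\le k!\,B^k\quad(1\le k\le r),\qquad\text{where } B=\frac2{\beta_r}\ge1 .$$

The harmonic path satisfies $\|g^{(k)}\|\le(\pi d)^k$. By the chain and product rules, the Taylor coefficients of $f=wg$ at any point are bounded in norm, up to order $r$, by those of
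$$\exp\Big(\frac\pi2\cdot\frac{Bz}{1-Bz}+\pi dz\Big)$$
at $z=0$. This series has nonnegative coefficients. Evaluating it at $z=1/(2B)$ gives
$$\sup\|f^{(r)}\|\le e^{\pi(1+d)/2}\,r!\,(2B)^r .$$

Now take $r=\lfloor\psi(N)\rfloor$ and $h_{k_l}=c_l$, with all other $h_k$ zero. Condition (2.1) holds with $\gamma=0$. Since $t_r\le N\le2n$, we have $2\sigma r^2B/n=t_r/(6n)\le1/3$. Lemma 2.7(b) yields
$$\Big\|f_j-\sum_kh_kf_{j+k}\Big\|\le\mu e^{\pi(1+d)/2}\Big(\frac{2\sigma r^2B}n\Big)^r\le\mu e^{\pi(1+d)/2}\,3^{-r}.$$
The claim follows from Proposition 2.6(a), because $N/A\le2d$. $\square$

## 4. OPTIMALITY OF THE ERROR RATES

In this section the frame path is arbitrary. Each statement involving $\kappa$ holds with $\kappa=1$ for general encoders and with $\kappa=2$ for time-invariant encoders.

### 4.1. Lower bounds for the maximal error.

A small error prevents the frame vectors from shrinking abruptly.

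**Lemma 4.1.** *Let $F=\{f_1,\dots,f_N\}$ be $A$-tight with $\|f_j\|\le M$, and consider an encoder with maximal error $\mathcal E$. Let $E\ge4\log(4\Lambda N)$ and $1\le m\le N$. Suppose that*
$$A\mathcal E\le\epsilon Me^{-E},\qquad\|f_j\|\le Me^{-E}\ \text{ for all }j>m .$$
*Then, with $c=1/(512\log3\Lambda)$,*
$$\|f_j\|\le Me^{-E/2}\qquad\text{for all }j\ge m-c\min\{m,E^\kappa\}.$$

*Proof.* Put $\tau=e^{-E}$ and $\tilde f_j=f_j/M$, so that $4\Lambda N\tau\le e^{-3E/4}$. We use only the input $x=0$. Every possible output sequence for this input satisfies
$$\Big\|\sum_jq_j\tilde f_j\Big\|\le\epsilon\tau . \tag{4.1}$$
We must bound $\|\tilde f_{m-k}\|$ for integers $0\le k\le c\min\{m,E^\kappa\}$.

*General encoders.* Fix $j$ and any possible outputs $q_1,\dots,q_{j-1}$. The allowed values of $q_j$ form the interval $[z_j-\epsilon,z_j+\epsilon]\cap[-L,L]$, whose length is at least $\epsilon$. Choose two values at distance $\epsilon$ and complete each to an output sequence. The later outputs of the two sequences differ by at most $2L$. Subtracting the two sums in (4.1) gives
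$$\epsilon\|\tilde f_j\|\le2\epsilon\tau+2L\sum_{l>j}\|\tilde f_l\| .$$
With $T_j=\tau+\sum_{l>j}\|\tilde f_l\|$, this implies $T_{j-1}\le(1+2\Lambda)T_j\le3\Lambda T_j$. Since $T_m\le N\tau$,
$$\|\tilde f_{m-k}\|\le T_{m-k-1}\le(3\Lambda)^{k+1}N\tau\le\exp\big(-\tfrac34E+k\log3\Lambda\big)\le e^{-E/2}.$$

*Time-invariant encoders.* Let the quantizer make the error $u_j=\epsilon$ at one step and no error at the others. The outputs are zero before step $j$. After that, $q_j=-\epsilon$ and $q_{j+l}=\epsilon h_l$, all of which lie in $[-L,L]$. By (4.1),
$$\Big\|\tilde f_j-\sum_lh_l\tilde f_{j+l}\Big\|\le\tau\qquad(1\le j\le N). \tag{4.2}$$

For a unit vector $v$, consider the polynomials
$$G(z)=1-\sum_lh_lz^l,\qquad\Phi(z)=\sum_{l=0}^{m-1}\langle\tilde f_{m-l},v\rangle z^l .$$
The absolute values of the coefficients of $G$ sum to at most $2\Lambda$, and those of $G\Phi$ sum to at most $2\Lambda m$. By (4.2) and the hypothesis for $j>m$, each coefficient of $G\Phi$ of degree less than $m$ has modulus at most $\tau+\Lambda\tau\le2\Lambda\tau$. Therefore
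$$|G\Phi|\le4\Lambda N\tau\qquad\text{on the circle }|z|=\rho:=\tau^{1/m}.$$

On this circle, $\log2\Lambda-\log|G|$ is nonnegative. Its mean is at most $\log2\Lambda$, by Jensen's formula and $G(0)=1$. For $y>0$ and $|z|=\rho e^{-y}$, the Poisson kernel of the circle at $z$ is bounded by $\coth(y/2)\le1+2/y$. Since $\log|\Phi|$ is subharmonic,
$$\log|\Phi(z)|\le\log(4\Lambda N\tau)-\log2\Lambda+\Big(1+\frac2y\Big)\log2\Lambda\le-\frac34E+\frac2y\log2\Lambda .$$
Apply Cauchy's estimate on $|z|=\rho e^{-y}$ and take the infimum over $y$. This gives
$$|\langle\tilde f_{m-k},v\rangle|\le\exp\Big(-\frac34E+\frac kmE+\sqrt{8k\log2\Lambda}\Big).$$
For $k\le c\min\{m,E^2\}$, each of the last two terms in the exponent is at most $E/8$. Taking the supremum over $v$ finishes the proof. $\square$

When all the frames come from one path, the intervals of slow decay supplied by this lemma must fit into its domain together.

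**Theorem 4.2.** *Let $f$ be a frame path in $\mathbb R^d$, and let $\mathbb U$ be an infinite set of admissible integers. For each $N\in\mathbb U$, choose an encoder for $F_N$, and denote its maximal error by $\mathcal E_N$.*

(a) *As $N\to\infty$ in $\mathbb U$, we have $\log^+(1/\mathcal E_N)=o(N^{1/\kappa})$.*

(b) *If $N_1<N_2<\cdots$ belong to $\mathbb U$ and each divides the next, then*
$$\sum_i\frac{\big(\log^+(1/\mathcal E_{N_i})\big)^\kappa}{N_i}<\infty .$$

*Proof.* We may assume that the domain is $[0,1]$. Let $M=\max\|f\|$. Varying the output at the last nonzero frame vector shows that $\mathcal E_N>0$. Define $E_N$ by
$$NC\,\mathcal E_N=\epsilon Me^{-E_N},$$
so that $\log(1/\mathcal E_N)=E_N+\log N+O(1)$.

The integers with $E_N<4\log(4\Lambda N)$ cannot affect either conclusion, and we discard them. We may assume that infinitely many remain. Then $E_N\to\infty$, and it suffices to prove both statements with $E_N$ in place of $\log^+(1/\mathcal E_N)$.

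(a) Suppose that $E_N^\kappa\ge\alpha N$ for some $\alpha>0$ and infinitely many $N$. Let $t^*=\sup\{t:f(t)\ne0\}>0$. For these $N$, Lemma 4.1 with $m=\lceil t^*N\rceil$ gives $\|f(j/N)\|\le Me^{-E_N/2}$ whenever
$$j/N\ge t^*+1/N-c\min\{t^*,\alpha\}.$$
By continuity, $f$ vanishes to the right of $t^*-c\min\{t^*,\alpha\}$. This contradicts the definition of $t^*$.

(b) Write $E_i$ for $E_{N_i}$. Choose a sample point $t_0>0$ of the first grid with $f(t_0)\ne0$. It belongs to every later grid. After dropping finitely many terms, we have $Me^{-E_i}<\|f(t_0)\|$ for all $i$.

Let $i_1$ be the first remaining index, and let $i_{\nu+1}$ be the first index after $i_\nu$ with $E_{i_{\nu+1}}\ge2E_{i_\nu}$. Let $s_\nu$ be the last sample point of $F_{N_{i_\nu}}$ at which
$$\|f(s_\nu)\|>Me^{-E_{i_\nu}} .$$
Then $t_0\le s_\nu\le1$.

Apply Lemma 4.1 with $N=N_{i_{\nu+1}}$, $E=E_{i_{\nu+1}}$ and $m=s_{\nu+1}N$. The point $s_\nu$ lies on this finer grid, and $\|f(s_\nu)\|>Me^{-E/2}$. It must therefore lie to the left of the range covered by the lemma, which gives
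$$s_{\nu+1}-s_\nu>c\min\Big\{t_0,\ \frac{E_{i_{\nu+1}}^\kappa}{N_{i_{\nu+1}}}\Big\}.$$
The left sides sum to at most $1$. Hence the minimum equals $t_0$ only finitely often, and
$$\sum_\nu\frac{E_{i_\nu}^\kappa}{N_{i_\nu}}<\infty .$$

For $i_\nu\le i<i_{\nu+1}$, we have $E_i\le2E_{i_\nu}$ and $N_i\ge2^{i-i_\nu}N_{i_\nu}$. These indices contribute at most $2^{\kappa+1}E_{i_\nu}^\kappa/N_{i_\nu}$ to $\sum_iE_i^\kappa/N_i$. Summing over $\nu$ proves (b). $\square$

### 4.2. The attainable rates.

**Definition 4.3.** *The rate $e^{-\psi(N)}$ is **attainable in $\mathbb R^d$** if there are a frame path in $\mathbb R^d$, an integer $N_0$ and a radius $R>0$ with the following property. Every multiple $N$ of $N_0$ is admissible, and the frames $F_N$ have encoders of radius $R$ with $\mathcal E_N=O(e^{-\psi(N)})$.*

**Theorem 4.4.** *Let $d\in\mathbb N$ and $0<\epsilon<L$, and let $\psi:[1,\infty)\to[0,\infty)$ be nondecreasing. For the quantizers of Definition 2.1, the following hold.*

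(a) *The rate $e^{-\psi(N)}$ is attainable in $\mathbb R^d$ if and only if*
$$\int_1^\infty\frac{\psi(t)}{t^2}\,dt<\infty .$$
*In that case it is attained by weighted sigma-delta encoders on a $C^\infty$ path that ends in the zero vector to every order.*

(b) *If the rate is attainable by time-invariant encoders, then*
$$\int_1^\infty\frac{\psi(t)^2}{t^2}\,dt<\infty .$$
*The converse holds when $\psi(t)/\sqrt t$ is nonincreasing.*

*Proof.* Sufficiency in (a) follows from Theorem 3.7 applied to $t\mapsto\psi(d\cdot t)$. In (b) it follows from Theorem 3.10. In both cases we take for $N_0$ a large multiple of $p+1$.

For necessity, apply Theorem 4.2(b) to $N_i=2^iN_0$. Since $\psi(N_i)\le\log^+(1/\mathcal E_{N_i})+O(1)$, the series $\sum_i\psi(N_i)^\kappa/N_i$ converges. By monotonicity,
$$\int_{N_{i-1}}^{N_i}\frac{\psi(t)^\kappa}{t^2}\,dt\le\frac{\psi(N_i)^\kappa}{N_i},$$
so the corresponding integral is finite. $\square$

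*Example* 4.5. Let $\alpha,c>0$. The rate $\exp(-N/(\log N)^{1+\alpha})$ is attainable, and $\exp(-cN/\log N)$ is not. Time-invariant encoders attain $\exp(-\sqrt N/(\log N)^{1/2+\alpha})$, but not $\exp(-c\sqrt{N/\log N})$. To meet the monotonicity assumptions, replace $\log t$ by $\log(t+t_0)$ with $t_0$ large, which changes the exponents by $O(1)$ as $N\to\infty$.

By Theorem 4.2(a), no fixed frame path gives exponentially small maximal error along any infinite set of admissible $N$. The dependence of the path on $N$ in Corollary 3.8 therefore cannot be removed.
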